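# THE BEST DESCENT THRESHOLD OF A DIRECT SEARCH WITH $n+k$ TRIAL POINTS UNDER LINEAR OR CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Yu and Li [1] gave a direct search method for minimizing a smooth function $f$ over a non-degenerate polytope $X\subset R^n$. It examines at most $n+1$ trial points around the current point, and moves to one of them if $f$ falls by more than a *descent threshold*. If no move is possible, the current point is called a *leading point*. A large threshold is desirable, since the number of moves is at most the total decrease of $f$ divided by the threshold. In this paper we ask:

> With $N$ trial points, how large may the threshold be, if every leading point is to be $\varepsilon$-stationary whatever the shape of $X$?

Without constraints, both $n+1$ and $2n$ points allow a threshold of order $\varepsilon^2$ (see [2]). For linear constraints the usual methods examine generators of a local feasible cone, which may be very numerous in the degenerate case [3, 4]. Their stationarity and complexity bounds [5, 6] have constants depending on the conditioning of those cones. Roberts and Royer [7] give a spanning condition for general convex sets and construct polls satisfying it for polyhedra. For curved boundaries there are methods using projected arcs [8, 9], directions tilted inwards [10], or a barrier added to $f$ [11]. To our knowledge, none of these works determines the best threshold as a function of $N$.

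Let $n\geqslant2$ and let $U$ be the closed unit ball. Let $\mathcal X$ be the class of compact convex sets with $U\subset X\subset nU$. By John's theorem every convex body has an affine image in $\mathcal X$. Let $\mathcal F(X)$ be the class of continuously differentiable $f$ such that $\nabla f$ is 1-Lipschitz and $\|\nabla f\|\leqslant1$ on $X$. We measure stationarity by

$$\chi_f(x)=\max_{z\in X}\nabla f(x)^T(x-z).$$

On a polytope, $\chi_f$ vanishes exactly at the Kuhn-Tucker points. For $k\geqslant1$ put

$$\nu_k=2^{k+2}-3,\qquad \alpha=\alpha(n,k)=\begin{cases}2+2/\nu_k,& k\leqslant n-2,\\ 2,& k\geqslant n-1.\end{cases}$$

We prove that, uniformly over $X\in\mathcal X$ and $f\in\mathcal F(X)$, **the best threshold with $n+k$ trial points is of order $\varepsilon^{\alpha}$**, up to one factor $\log(1/\varepsilon)$ and constants depending on $n$. Thus for $n\geqslant3$ the exponent for $n+1$ points is $12/5$. Further points lower it to $28/13$, $60/29$, and so on, and it first equals $2$ at $2n-1$ points. The worst case occurs among non-degenerate polytopes depending on $\varepsilon$. The same exponent is attained, along a sequence of accuracies, by a typical convex body. We also obtain a convergence theorem like that of [1], with $n+1$ trial points and an interior starting point, for every convex body, and hence for degenerate polytopes with nonempty interior.

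The negative results concern the decrease which a single poll can guarantee, when any accepted trial point becomes the next iterate. They are not lower bounds on the number of evaluations for arbitrary derivative-free methods. Both halves of the result rest on two lemmas about directions in a wedge, with which we begin.

## § 1. Sets of Directions Adapted to a Wedge

Fix an orthonormal basis $u,e_1,\dots,e_{n-1}$ of $R^n$, and write $(\tau,q)$ for $\tau u+\sum q_je_j$. Let $r_+=\max(r,0)$.

**Definition 1.** *Let $\theta_1,\dots,\theta_{n-1}\in(0,1]$ and $\Lambda\geqslant1$. A finite set $B\subset R^n$ is called an adapted set of order $\Lambda$ for $\theta$ if the following hold.*

(i) *Every $w=(\tau,q)\in B$ satisfies*

$$0<\tau\leqslant1,\qquad \|w\|^2\leqslant n^3\Lambda^2,\qquad \sum_j\theta_j^2q_j^2\leqslant n^3\Lambda^2\tau. \tag{1}$$

(ii) *If $\beta\geqslant0$ and $g=(r,g_1,\dots,g_{n-1})$ satisfies $g^Tw\geqslant-\beta$ for all $w\in B$, then*

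$$r\geqslant-\beta,\qquad |g_j|\leqslant\beta+r_+\theta_j\quad(j=1,\dots,n-1). \tag{2}$$

Condition (ii) is a quantitative form of the statement that the positive span of $B$ contains the wedge $\sum\theta_j|q_j|\leqslant\tau$. Condition (i) places $B$ inside a paraboloid, and will keep the trial points feasible.

**Lemma 1.** *Suppose $0<\delta<1$ and $\delta\leqslant\theta_j\leqslant1$ for all $j$. Then adapted sets of the following kinds exist.*

*Case* (i). *For any $k\geqslant1$, at most $n+k$ vectors, with order $\delta^{-1/\nu_k}$.*

*Case* (ii). *At most $2n-1$ vectors, with order $1$.*

*Case* (iii). *At most $n+1$ vectors, all of length at most $n^{3/2}$, with order $\delta^{-1/2}$.*

*Proof.* For $J\subset\{1,\dots,n-1\}$ and $0<\tau\leqslant1$, put $s_j=\max(1,\tau/\theta_j)$. The *block* $B(J,\tau)$ consists of the $|J|+1$ vectors

$$(\tau,\ ns_je_j)\quad(j\in J),\qquad \Big(\tau,\ -n\sum_{j\in J}s_je_j\Big).$$

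This is a minimal positive basis of a subspace, as used in [1], rescaled and tilted towards $u$. For $J=\emptyset$ it is the single vector $(\tau,0)$.

Suppose $g^Tw\geqslant-\beta$ on the block, and put $b=\beta+r\tau$ and $t_j=ns_jg_j$. Then $t_j\geqslant-b$ and $\sum_Jt_j\leqslant b$. Hence $b\geqslant0$ and $|t_j|\leqslant nb$, so that

$$|g_j|\leqslant b/s_j\leqslant\beta+r_+\theta_j\qquad(j\in J).$$

When $\tau=1$, the inequality $b\geqslant0$ says $r\geqslant-\beta$. So a union of blocks satisfies (2) if their index sets cover $\{1,\dots,n-1\}$ and one block has $\tau=1$. It remains to arrange (1).

In case (i) let $\Lambda=\delta^{-1/\nu_k}$ and $A_p=\Lambda^{3-2^{p+1}}$ for $0\leqslant p\leqslant k+1$. Then $A_0=\Lambda>1$ and $A_{k+1}=\delta$. For $1\leqslant p\leqslant k+1$ put

$$J_p=\{j\mid A_p\leqslant\theta_j<A_{p-1}\},\qquad \tau_p=\Lambda A_p=A_{p-1}^2/\Lambda^2 .$$

The $J_p$ partition the indices, $\tau_1=1$, and the blocks $B(J_p,\tau_p)$ contain at most $(n-1)+(k+1)$ vectors. For $j\in J_p$ we have

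$$s_j\leqslant\Lambda,\qquad \theta_j^2s_j^2=\max(\theta_j,\tau_p)^2\leqslant A_{p-1}^2=\Lambda^2\tau_p.$$

This gives (1).

In case (ii) take $B(\emptyset,1)$ and the blocks $B(\{j\},\theta_j)$. In case (iii) take $B(\emptyset,1)$ and $B(\{1,\dots,n-1\},\delta)$. In both cases all $s_j=1$, and (1) and the length bound are immediate. Q.E.D.

One block thus serves all slopes between $\theta^2/\Lambda^3$ and $\theta$. The next lemma shows that, apart from constants, no arrangement of vectors does better. Its proof counts positive dependencies, in the tradition of Davis [12].

**Lemma 2.** *Let $1\leqslant m\leqslant n-1$, $\Lambda\geqslant1$, $K=10^6$, and*

$$\theta_1=\frac1{K\Lambda},\qquad \theta_{j+1}=\frac{\theta_j^2}{K\Lambda^3}\quad(j<m),\qquad \theta_j=\theta_m\quad(j>m). \tag{3}$$

*Suppose that $w^i=(\tau_i,q^i)$, $i=1,\dots,N$, satisfy*

$$|q^i_j|\leqslant\Lambda,\qquad \theta_j^2(q^i_j)^2\leqslant1050\,\Lambda^2(\tau_i+\theta_m)\qquad\text{for all } i,j. \tag{4}$$

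*Suppose also that $\operatorname{conv}\{0,w^1,\dots,w^N\}$ contains $(1,0)$ and, for each $j\leqslant n-1$, two points $(t_j^\pm,\pm e_j)$ with $|t_j^\pm|\leqslant3\theta_j$. Then $N\geqslant n+m$.*

*Proof.* The vectors $q^i$ span $R^{n-1}$. So it suffices to find $m+1$ linearly independent $c\in R^N$ with $\sum_ic_iq^i=0$.

Let $c^0$ be a vector of coefficients of the $w^i$ in a convex representation of $(1,0)$. For $1\leqslant j\leqslant m$, let $c^j$ be the average of such vectors for the two points $(t_j^\pm,\pm e_j)$. All these vectors are nonnegative, have sum at most 1, and satisfy $\sum_ic^j_iq^i=0$. Moreover,

$$\sum_ic^0_i\tau_i=1,\qquad \Big|\sum_ic^j_i\tau_i\Big|\leqslant3\theta_j,\qquad \sum_ic^j_i|q^i_j|\geqslant1\qquad(1\leqslant j\leqslant m).$$

Define linear functionals

$$L_0(c)=\sum_ic_i\tau_i,\qquad L_p(c)=\sum_{i:\ |q^i_p|\geqslant1/2}c_i|q^i_p|\quad(1\leqslant p\leqslant m),$$

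and let $M_{pj}=L_p(c^j)$ for $0\leqslant p,j\leqslant m$. We show that $M$ is nonsingular.

Every diagonal entry is at least $1/2$. Below the diagonal, $0\leqslant M_{pj}\leqslant\Lambda$. For $1\leqslant p<j$, (4) gives

$$0\leqslant M_{pj}\leqslant2\sum_ic^j_i(q^i_p)^2\leqslant8400\,\Lambda^2\frac{\theta_j}{\theta_p^2}\leqslant8400\,(K\Lambda)^{-(j-p)}.$$

Here we used (3) and $\theta_{i+1}\leqslant\theta_i/(K\Lambda)$ for $i<m$. The last bound also holds for $|M_{0j}|$, since $|M_{0j}|\leqslant3\theta_j\leqslant3(K\Lambda)^{-j}$.

The matrix with entries $M_{pj}(10\Lambda)^{j-p}$ is similar to $M$. In each of its rows, the absolute values off the diagonal sum to at most

$$\sum_{s\geqslant1}\Lambda(10\Lambda)^{-s}+8400\sum_{s\geqslant1}(10/K)^s<\frac29 .$$

It is therefore strictly diagonally dominant, and $c^0,\dots,c^m$ are independent. Q.E.D.

## § 2. The Inner Feasible Set and the Local Poll

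Let $X\in\mathcal X$, and let $Y\subset U$ be its polar body. The gauge $\gamma(x)=\max_{a\in Y}a^Tx$ satisfies $X=\{\gamma\leqslant1\}$ and $\|x\|\leqslant n\gamma(x)$. We smooth it by a logarithmic Laplace transform. This is a continuous form of Nesterov's smoothing [13], and the same transform underlies the entropic barrier of Bubeck and Eldan [14].

**Definition 2.** *For $0<\delta\leqslant1/6$ put*

$$\mu=\frac{\delta}{2n\log(4n/\delta)},\qquad \varphi(x)=\mu\log\Big(\frac1{\operatorname{vol}Y}\int_Ye^{a^Tx/\mu}\,da\Big).$$

*The set $S_\delta=\{x\mid\varphi(x)\leqslant1-2\delta\}$ is called the inner feasible set. A point $x\in S_\delta$ is called active if $\varphi(x)>1-3\delta$.*

For a given $x$, let $a$ be a random point of $Y$ with density proportional to $e^{a^Tx/\mu}$. Its mean is $\bar a=\nabla\varphi(x)$, so the convex function $\varphi$ is 1-Lipschitz. Let $\|d\|_x$ be the standard deviation of $a^Td$. This is a Euclidean seminorm, and $\|d\|_x\leqslant\|d\|$.

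We use two known facts. A nonzero linear functional of a random vector with log-concave density has a log-concave density [15]. The standard deviation of a nonnegative random variable with log-concave density is at most its mean [16].

**Lemma 3.** (i) $(1-2\delta)X\subset S_\delta\subset(1-\delta)X$.

(ii) *If $\|d\|\leqslant\mu/2$, then $\varphi(x+d)\leqslant\varphi(x)+\bar a^Td+\|d\|_x^2/\mu$.*

(iii) *If $x$ is active, then $1/(2n)\leqslant\|\bar a\|\leqslant1$, and*

$$\bar a^Td+\|d\|_x\leqslant6\delta\qquad\text{whenever } x+d\in X. \tag{5}$$

*Proof.* (i) The first inclusion follows from $\varphi\leqslant\gamma$. For the second, take $a_*\in Y$ with $a_*^Tx=\gamma(x)$, and let $t=\delta/(4n)$. The subset $(1-t)a_*+tY$ of $Y$ has relative volume $t^n$. On it,

$$a^Tx\geqslant(1-t)\gamma(x)-t\|x\|\geqslant(1-\delta/2)\gamma(x).$$

Hence $\varphi\geqslant(1-\delta/2)\gamma-\delta/2$, and $\varphi(x)\leqslant1-2\delta$ implies $\gamma(x)\leqslant1-\delta$.

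(ii) We have $\varphi(x+d)-\varphi(x)-\bar a^Td=\mu\log E\,e^{\xi}$, where $\xi=(a-\bar a)^Td/\mu$ has mean zero and $|\xi|\leqslant1$. Now use $e^\xi\leqslant1+\xi+\xi^2$.

(iii) By convexity and $\varphi(0)=0$, we have $\bar a^Tx\geqslant\varphi(x)>1-3\delta\geqslant1/2$. This gives the lower bound on $\|\bar a\|$, and the upper bound follows from $Y\subset U$. Applying the two quoted facts to $\gamma(z)-a^Tz\geqslant0$ gives

$$\bar a^Tz+\|z\|_x\leqslant\gamma(z)\qquad(z\in R^n).$$

In particular $\|x\|_x\leqslant1-\bar a^Tx\leqslant3\delta$. For $z=x+d\in X$ we obtain

$$\bar a^Td+\|d\|_x\leqslant\gamma(z)-\bar a^Tx+\|x\|_x\leqslant6\delta.$$

Q.E.D.

The same seminorm bounds the curvature of $S_\delta$ in (ii) and the opening of $X$ in (iii). This is what allows Lemma 1 to be applied.

**Definition 3.** *Fix one case of Lemma 1, with its order $\Lambda$, and put*

$$h=\frac{\mu}{20n^5\Lambda^2},\qquad \rho=h\delta=\frac{\delta^2}{40n^6\Lambda^2\log(4n/\delta)}. \tag{6}$$

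*For $x\in S_\delta$ define $B(x)$ as follows.*

*If $x$ is not active, $B(x)$ consists of the coordinate vectors of $R^n$ and the negative of their sum, all multiplied by $n$.*

*If $x$ is active, let $u=-\bar a/\|\bar a\|$, and let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $u^\perp$ which diagonalizes $\|\cdot\|_x^2$ on $u^\perp$. Then $B(x)$ is the adapted set for*

$$\theta_j=\delta+\frac{\|e_j\|_x}{2\sqrt n}\in[\delta,1].$$

*The set $P_\delta(x)=x+hB(x)$ is called the local poll at $x$.*

**Lemma 4.** *For every $x\in S_\delta$ we have $P_\delta(x)\subset S_\delta$. If $\beta\geqslant0$ and $g^Tw\geqslant-\beta$ for all $w\in B(x)$, then*

$$\max_{z\in X}g^T(x-z)\leqslant n^{3/2}\,(2\beta+30\,\delta\|g\|). \tag{7}$$

*Proof.* In all cases $h\|w\|\leqslant\mu/2\leqslant\delta$ for $w\in B(x)$.

If $x$ is not active, the inclusion follows because $\varphi$ is 1-Lipschitz. The inequalities $ng_j\geqslant-\beta$ and $n\sum g_j\leqslant\beta$ give $|g_j|\leqslant\beta$. Since $X$ has diameter at most $2n$, (7) follows.

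Let $x$ be active and $w=(\tau,q)\in B(x)$. By (1),

$$\|w\|_x^2\leqslant2\tau^2+8n\sum_j\theta_j^2q_j^2\leqslant10n^4\Lambda^2\tau .$$

Lemma 3 and (6) then give

$$\varphi(x+hw)-\varphi(x)\leqslant-\frac{h\tau}{2n}+\frac{10n^4\Lambda^2h^2\tau}{\mu}=0,$$

which proves the inclusion.

Now let $z\in X$ and write $d=z-x=(\tau,q)$. Inequality (5) reads $\|d\|_x\leqslant6\delta+\tau\|\bar a\|$. Hence $\tau\geqslant-12n\delta$, and

$$\|(0,q)\|_x\leqslant\|d\|_x+|\tau|\leqslant6\delta+2|\tau|\leqslant2\tau+54n\delta.$$

By the Cauchy-Schwarz inequality,

$$\sum_j\theta_j|q_j|\leqslant\tfrac12\|(0,q)\|_x+2n^{3/2}\delta\leqslant\tau+30n^{3/2}\delta .$$

Together with (2), this yields

$$g^Td\geqslant r_+\Big(\tau-\sum_j\theta_j|q_j|\Big)-\beta\Big(|\tau|+\sum_j|q_j|\Big)\geqslant-30n^{3/2}\delta\|g\|-2n^{3/2}\beta .$$

Q.E.D.

## § 3. An Algorithm Model and Its Convergence

**Definition 4.** *Let $X\in\mathcal X$, let $x_1$ be an interior point of $X$, and fix one case of Lemma 1.*

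Step 1. *Choose $\delta_1\in(0,1/6]$ with $x_1\in(1-2\delta_1)X$. Put $\delta_l=2^{1-l}\delta_1$, and let $\rho_l$ be the threshold* (6) *for $\delta=\delta_l$. Set $x:=x_1$ and $l:=1$.*

Step 2. *Form the local poll $P_{\delta_l}(x)$.*

Step 3. *If some $y\in P_{\delta_l}(x)$ satisfies $f(y)<f(x)-\rho_l$, set $x:=y$ for any such $y$ and return to Step 2.*

Step 4. *Otherwise record the leading point $y_l:=x$, set $l:=l+1$, and return to Step 2.*

The scheme is that of [1], with a different poll. The function $\varphi$ serves only to place the trial points, and the test in Step 3 is made on $f$ itself.

**Theorem 1.** *Suppose $X\in\mathcal X$, $x_1$ is interior to $X$, and $f$ is continuously differentiable on $X$. Put $\Delta=f(x_1)-\min_Xf$. Then all trial points lie in $X$, and the sequence $\{y_l\}$ is infinite. Moreover:*

(i) *With case* (iii) *of Lemma 1, each poll has at most $n+1$ points, and every accumulation point $x_*$ of $\{y_l\}$ satisfies $\chi_f(x_*)=0$. If $X$ is a polytope, degenerate or not, $x_*$ is a Kuhn-Tucker point.*

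(ii) *Let $f\in\mathcal F(X)$. Use case* (i) *if $1\leqslant k\leqslant n-2$, and case* (ii) *if $k\geqslant n-1$. Then each poll has at most $n+k$ points, and*

$$\chi_f(y_l)\leqslant34n^{3/2}\delta_l,\qquad \rho_l=\frac{\delta_l^{\alpha}}{40n^6\log(4n/\delta_l)}. \tag{8}$$

*The point $y_l$ is recorded after at most $1+(n+k)(l+\Delta/\rho_l)$ evaluations of $f$.*

*Proof.* By Lemma 3, $x_1\in S_{\delta_1}$ and

$$S_{\delta_l}\subset(1-\delta_l)X=(1-2\delta_{l+1})X\subset S_{\delta_{l+1}}.$$

So by Lemma 4 and induction, all points used at stage $l$ lie in $S_{\delta_l}\subset X$. Each move in the first $l$ stages lowers $f$ by more than $\rho_l$. These stages therefore contain at most $\Delta/\rho_l$ moves and $l$ failed polls. This proves that $\{y_l\}$ is infinite, and gives the count of evaluations.

At $y_l$ we have $f(y_l+hw)-f(y_l)\geqslant-h\delta_l$ for all $w\in B(y_l)$. Put $g=\nabla f(y_l)$.

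In (i), $\|w\|\leqslant n^{3/2}$ and $h\|w\|\leqslant\delta_l$. If $\omega$ is the modulus of continuity of $\nabla f$ on $X$, the mean value theorem gives $g^Tw\geqslant-\delta_l-n^{3/2}\omega(\delta_l)$. By (7), $\chi_f(y_l)\to0$, and the assertion follows because $\chi_f$ is continuous.

In (ii), (1) and (6) give $h\|w\|^2\leqslant\delta_l$. Hence

$$g^Tw\geqslant-\delta_l-\tfrac12h\|w\|^2\geqslant-2\delta_l,$$

and (7) gives the first part of (8). The second part is (6), since $\delta_l^2/\Lambda^2=\delta_l^\alpha$. Q.E.D.

## § 4. The Best Descent Threshold

We now compare this poll with all possible ones.

**Definition 5.** *A poll system with $N$ points on $X$ consists of a nonempty set $S\subset X$ and, for each $x\in S$, a set $P(x)\subset S$ of at most $N$ points. Given $f$ and $\rho>0$, the poll at $x$ fails if*

$$f(y)\geqslant f(x)-\rho\qquad\text{for all }y\in P(x).$$

*The system certifies $\varepsilon>0$ with threshold $\rho$ if, for every $f\in\mathcal F(X)$ and $x\in S$, failure at $x$ implies $\chi_f(x)\leqslant\varepsilon$. We denote by $\rho_N(X,\varepsilon)$ the supremum of such $\rho$ over all systems with $N$ points, and set it equal to $0$ if there is none.*

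Here $S$ is the set of points which the method may occupy. The condition $P(x)\subset S$ says that a trial point may become an iterate. No regularity is required of $S$ or $P$, and both may depend on $X$ and $\varepsilon$. Each stage of the method of [1] is a poll system with $S=X$.

Two simple facts will be used. A system which certifies $\varepsilon$ with one threshold does so with every smaller one. Also, the poll fails at any $x\in S$ with $f(x)\leqslant\inf_Sf+\rho$, and such an $x$ always exists.

The next lemma shows that a covering property, similar to the sufficient condition of [7], is necessary.

**Lemma 5.** *Suppose a poll system on $X\in\mathcal X$ certifies $\varepsilon$ with threshold $\rho$. Let $x\in S$ and $P(x)=\{x+d^1,\dots,x+d^N\}$, and put*

$$v^i=\frac{\rho}{\rho+\|d^i\|^2/(8n)}\,d^i .$$

*Then $\|v^i\|\leqslant\sqrt{2n\rho}$, and*

$$\frac\rho\varepsilon(z-x)\in\operatorname{conv}\{0,v^1,\dots,v^N\}\qquad\text{whenever } z+2\varepsilon U\subset X. \tag{9}$$

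*Proof.* The length bound is the inequality between the arithmetic and geometric means.

If (9) is false for some $z$, there is a unit vector $b$ such that $t=b^T(z-x)>0$ and $b^Tv^i<\rho t/\varepsilon$ for all $i$. Put $s=\min(1/2,\varepsilon/t)$ and

$$f(y)=-s\,b^T(y-x)+\frac{\|y-x\|^2}{8n}.$$

Then $f\in\mathcal F(X)$. We have $s\,b^Tv^i\leqslant\rho$, which is equivalent to $f(x+d^i)\geqslant f(x)-\rho$. So the poll fails at $x$. But $z+2\varepsilon b\in X$, so $\chi_f(x)\geqslant s(t+2\varepsilon)>\varepsilon$, a contradiction. Q.E.D.

**Lemma 6.** *Let $1\leqslant k\leqslant n-2$, $0<\sigma\leqslant1$ and $K=10^6$. Let $\varepsilon>0$ be so small that*

$$\Lambda=K^{-1}(\sigma/\varepsilon)^{1/\nu_k}\quad\text{satisfies}\quad\sigma\Lambda\geqslant2n.$$

*Define $\theta_j$ by* (3) *with $m=k+1$. In Cartesian coordinates $(\eta,\zeta)\in R\times R^{n-1}$, with any origin and orientation, put*

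$$W_t=\{(\eta,\zeta)\mid\eta\geqslant t+\max_j\theta_j|\zeta_j|\}.$$

*If $X\in\mathcal X$ satisfies*

$$W_\varepsilon\cap[-2\sigma,2\sigma]^n\subset X\subset W_0, \tag{10}$$

*then $\rho_{n+k}(X,\varepsilon)\leqslant2nK^2(\varepsilon/\sigma)^\alpha$.*

*Proof.* Put $\rho=2nK^2(\varepsilon/\sigma)^\alpha=2n\varepsilon^2/(\sigma\Lambda)^2$. Suppose a system with $N$ points certifies $\varepsilon$ with threshold $\rho$. We must show $N>n+k$.

Solving the recursion (3) gives $\theta_m=K^{1-2^m}\Lambda^{-\nu_k}=K^{2^m-2}\varepsilon/\sigma$. Since $m\geqslant2$ and $\sigma\Lambda\geqslant2n$, we have

$$\sigma\theta_j\geqslant14\varepsilon\quad\text{for all }j,\qquad \rho\leqslant\varepsilon,\qquad \sqrt{2n\rho}\leqslant\varepsilon. \tag{11}$$

First we find a point at which $S$ is curved in every direction $e_j$. The objective $f=\eta$ belongs to $\mathcal F(X)$, and its poll fails at some point of $S$. There $\eta\leqslant\min_X\eta+\varepsilon\leqslant2\varepsilon$, because $(\varepsilon,0)\in X$. Define

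$$\psi(\zeta)=\frac1{2n}\sum_{j=1}^{n-1}\sqrt{\varepsilon^2+\theta_j^2\zeta_j^2},\qquad F(\eta,\zeta)=\eta-\psi(\zeta).$$

The function $F$ is concave, and $(\eta-\varepsilon)/2\leqslant F\leqslant\eta$ on $W_0$. Choose $x=(\eta^0,\zeta^0)\in S$ with $F(x)\leqslant\inf_SF+\rho$. Then $F(x)\leqslant3\varepsilon$, and so

$$\theta_j|\zeta^0_j|\leqslant\eta^0\leqslant7\varepsilon,\qquad |\zeta_j^0|\leqslant\sigma/2. \tag{12}$$

Next we apply Lemma 5 at $x$. Write

$$v^i=\lambda(\eta_i,q^i),\qquad \lambda=\frac{\sigma\rho}{\varepsilon}=\frac{2n\varepsilon}{\sigma\Lambda^2}.$$

Then $\|(\eta_i,q^i)\|\leqslant\sqrt{2n\rho}/\lambda=\Lambda$.

Consider the points $x+\sigma(1,0)$ and $x+\sigma(2\theta_j,\pm e_j)$. By (11) and (12), the balls of radius $2\varepsilon$ about them lie in $[-2\sigma,2\sigma]^n$. On each such ball,

$$\eta-\max_i\theta_i|\zeta_i|\geqslant\sigma\theta_m-3\varepsilon\geqslant\varepsilon.$$

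So the balls lie in $X$, and (9) shows that

$$(1,0),\ (2\theta_j,\pm e_j)\in\operatorname{conv}\{0,(\eta_1,q^1),\dots,(\eta_N,q^N)\}. \tag{13}$$

Finally we use $P(x)\subset S$. It gives $F(x+d^i)\geqslant F(x)-\rho$, and by concavity $F(x+v^i)\geqslant F(x)-\rho$. By (11) and (12), $\theta_j|\zeta_j|\leqslant8\varepsilon$ on the segment from $x$ to $x+v^i$. There the Hessian of $\psi$ is diagonal, with entries

$$\frac{\theta_j^2\varepsilon^2}{2n(\varepsilon^2+\theta_j^2\zeta_j^2)^{3/2}}\geqslant\frac{\theta_j^2}{1050\,n\varepsilon}.$$

Put $\tau_i=\eta_i-\nabla\psi(\zeta^0)^Tq^i$. Taylor's formula gives

$$-\rho\leqslant\lambda\tau_i-\frac{\lambda^2}{2100\,n\varepsilon}\sum_j\theta_j^2(q_j^i)^2 .$$

Since $\rho/\lambda=\varepsilon/\sigma\leqslant\theta_m$ and $\lambda\geqslant2n\varepsilon/\Lambda^2$, the vectors $w^i=(\tau_i,q^i)$ satisfy (4).

The linear map $(\eta,q)\mapsto(\eta-\nabla\psi(\zeta^0)^Tq,\ q)$ fixes $(1,0)$, and $|\partial_j\psi|\leqslant\theta_j$. It therefore turns (13) into the remaining hypothesis of Lemma 2. Hence $N\geqslant n+m=n+k+1$. Q.E.D.

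**Theorem 2.** *Let $n\geqslant2$, $k\geqslant1$ and $\alpha=\alpha(n,k)$. There are absolute constants $c,C>0$ with the following properties.*

(i) *If $X\in\mathcal X$, $\varepsilon\leqslant1/(8n)$ and $N\leqslant n$, then $\rho_N(X,\varepsilon)=0$.*

(ii) *If $X\in\mathcal X$ and $\varepsilon\leqslant1/4$, then*

$$\frac{c\,\varepsilon^\alpha}{n^{10}\log(n/\varepsilon)}\leqslant\rho_{n+k}(X,\varepsilon)\leqslant8n\varepsilon^2 .$$

(iii) *If $k\leqslant n-2$, then for each sufficiently small $\varepsilon$ there is a non-degenerate polytope $X_\varepsilon\in\mathcal X$, given by $4n-3$ inequalities, with*

$$\rho_{n+k}(X_\varepsilon,\varepsilon)\leqslant Cn\,\varepsilon^\alpha .$$

(iv) *If $k\leqslant n-2$, then all $X$ in a residual subset of $\mathcal X$, in the Hausdorff metric, satisfy*

$$\limsup_{\varepsilon\to0}\frac{\log\rho_{n+k}(X,\varepsilon)}{\log\varepsilon}=\alpha .$$

*In particular, for fixed $n\geqslant2$ and $k\geqslant1$, we have $\inf_{X\in\mathcal X}\rho_{n+k}(X,\varepsilon)=\varepsilon^{\alpha+o(1)}$ as $\varepsilon\to0$.*

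*Proof.* (i) Suppose some system certifies $\varepsilon$ with a positive threshold. Take $f(y)=\|y\|^2/(2n)$ and a point $x\in S$ where its poll fails. Then $\|x\|^2/n\leqslant\chi_f(x)\leqslant\varepsilon$, so $\|x\|<1/2$. Every $z\in U/2$ is admissible in (9). Thus the $v^i$ positively span $R^n$, which requires $N\geqslant n+1$.

(ii) Take $\delta=\varepsilon/(34n^{3/2})$. By Lemma 4, $(S_\delta,P_\delta)$ is a poll system. The proof of Theorem 1(ii) applies at every point where a poll fails, so this system certifies $\varepsilon$ with the threshold in (8). Since $\alpha\leqslant12/5$, the lower bound follows.

For the upper bound, (9) places a ball of radius $\rho/(2\varepsilon)$ inside a ball of radius $\sqrt{2n\rho}$. Hence $\rho\leqslant8n\varepsilon^2$.

(iii) Take $\sigma=1/2$ in Lemma 6, and define $X_\varepsilon$ by

$$\eta\leqslant\tfrac52,\qquad |\zeta_j|\leqslant1,\qquad \eta\geqslant\pm\theta_j\zeta_j+\beta_j^\pm\qquad(j=1,\dots,n-1),$$

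where $0<\beta_j^\pm<\varepsilon$. This set satisfies (10). It lies between the balls of radii $1$ and $n$ about $(3/2,0)$, so it belongs to $\mathcal X$ once that point is taken as the origin.

The constraints $\eta\leqslant5/2$ and $|\zeta_j|\leqslant1$ which are active at any one point have independent normals. So any dependence among simultaneously active constraints imposes a nontrivial linear equation on the $\beta_j^\pm$. Choosing the $\beta_j^\pm$ outside finitely many hyperplanes makes $X_\varepsilon$ non-degenerate. Lemma 6 gives the bound.

(iv) By (ii), the upper limit is at most $\alpha$ for every $X$. For an integer $t\geqslant1$, let $G_t$ be the interior, relative to $\mathcal X$, of the set of $X$ such that $\rho_{n+k}(X,\varepsilon)\leqslant\varepsilon^{\alpha-1/t}$ for some $\varepsilon<1/t$. It suffices to show that each $G_t$ is dense.

The polytopes $Q$ with $U\subset\operatorname{int}Q$ and $Q\subset\operatorname{int}(nU)$ are dense in $\mathcal X$. Given such a $Q$, put the origin of the coordinates $(\eta,\zeta)$ in the relative interior of a facet, with the $\eta$-axis along the inward normal. Fix $\sigma\leqslant1$ such that

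$$[0,3\sigma]\times[-3\sigma,3\sigma]^{n-1}\subset Q.$$

As $\varepsilon\to0$, all $\theta_j\to0$. Hence $Q_\varepsilon=Q\cap W_{\varepsilon/2}$ tends to $Q$, and belongs to $\mathcal X$ for small $\varepsilon$.

The compact set on the left of (10) lies in the interior of $Q_\varepsilon$, and $Q_\varepsilon$ lies in the interior of $W_0$. So (10) holds for all convex bodies sufficiently near $Q_\varepsilon$. Since $\sigma$ is fixed, Lemma 6 shows that $Q_\varepsilon\in G_t$ for all small $\varepsilon$. Q.E.D.

**Remark.** The upper bounds on $\rho_N$ remain true if the poll at $x$ may depend on the history of the search, provided each poll stays in $S$ and certifies $\varepsilon$ by itself. One has only to select one possible poll at each point. They do not apply to methods which combine the information from several polls.

Case (i) of Lemma 1 holds for every $k$, and its order is bounded once $\nu_k\geqslant\log(1/\delta)$. So in high dimension, $n+O(\log\log(n/\varepsilon))$ trial points already allow the threshold $\varepsilon^2/(n^{O(1)}\log(n/\varepsilon))$.

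The local poll requires the mean and covariance of a density on the polar body. These involve no values of $f$, and we have not estimated the cost of computing them. We also leave open whether the logarithm in Theorem 2(ii) can be removed.

## Abstract

Consider a feasible direct search in $R^n$, $n\geqslant2$, which examines $n+k$ trial points and moves to one of them when the objective falls by more than a threshold. We determine how large the threshold may be if one failed poll is to certify $\varepsilon$-stationarity. The requirement is uniform over convex bodies lying between concentric balls of radii $1$ and $n$, and over objectives whose gradient has norm and Lipschitz constant at most $1$. Up to a logarithm and constants depending on $n$, the best threshold is $\varepsilon^{2+2/(2^{k+2}-3)}$ for $1\leqslant k\leqslant n-2$, and $\varepsilon^2$ for $k\geqslant n-1$. The worst case occurs among non-degenerate polytopes. From an interior starting point, $n+1$ trial points suffice to make every accumulation point of the leading points stationary, for any convex body and any continuously differentiable objective.
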